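# Rate-Tight Covariance Brackets for Continuous-Discrete Kalman Filtering via Surrogates of Order Logarithmic in the Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic bounds on the mean error covariance of a Kalman filter whose measurements arrive as Poisson processes with deterministic rates. The bracket of Choe and Han can misjudge the sensing rate needed for a given accuracy by a factor $1+\kappa$, where $\kappa$ is the largest open-loop signal-to-noise ratio of one measurement over the horizon. For every order $k$, we give a Loewner-order bracket whose lower side is at least theirs and which reduces this factor to $(1+(k+1)\kappa)^{1/(k+1)}$ in every dimension. An order logarithmic in $\kappa$ therefore brings the factor below any fixed number greater than one. The exponent of $\kappa$ is optimal for these surrogates. Order one requires three Riccati equations per bound and evaluation time, and higher orders reduce, after time discretization, to linear systems of size exponential in $k$. In contrast, bracketing the covariance value within a ratio $(1+\kappa)^{1-\varepsilon}$ is NP-hard for binary-encoded data.

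## I. Introduction

When measurements reach a Kalman filter at random times, its error covariance is a random process whose mean obeys no closed equation. Offline sensor scheduling therefore relies on deterministic bounds. Such bounds are classical in discrete time [3], [4], where the covariance distribution can also be bracketed arbitrarily well given enough computation [5]. For the *continuous-discrete Kalman filter (CD-KF)* with Poisson arrivals, conditions for a bounded mean appear in [6], and Al Ahdab et al. [2] give a covariance-form upper bound.

The closest work is that of Choe and Han [1]. They add an information-form lower bound and obtain a two-sided bracket for every schedule, but they do not bound its width. The same kind of lower bound is known in Gaussian process regression [7], where Sollich and Halees [8] note that it becomes uninformative as the measurement noise vanishes.

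The difficult regime is thus a large signal-to-noise ratio (SNR) $\kappa$. A designer who uses a bracket to size a sensor network needs to know how far it can misjudge the required rates. We call this factor the *rate width*, in the spirit of resource augmentation [9]. The bracket of [1] has worst-case rate width exactly $1+\kappa$.

This paper reduces that dependence in three steps. First, we define increasing lower bounds $L_0\preceq L_1\preceq\cdots$, starting from the information-form surrogate, and prove that $L_k$ becomes an upper bound once its rates are divided by $(1+(k+1)\kappa)^{1/(k+1)}$. Second, we show that the exponent is optimal for these surrogates, and that a comparable worst-case gain in the ratio of the two bounds is NP-hard. Third, we show how to compute the surrogates. Order one uses only $n\times n$ Riccati equations and already has rate width at most $\sqrt{1+2\kappa}$.

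The tools have precedents. Truncating a resolvent equation by polynomial degree is the stochastic Galerkin method [10], and Landim et al. [11] use it to obtain hierarchies of bounds. That thinning damps high-degree Poisson polynomials is the content of Mehler's formula [12], and a similar effect drives [13]. Our contribution is the comparison between different rates, together with its consequences.

Section II states the problem, and Section III defines the surrogates. Section IV proves the bracket and its limits. Section V treats computation and an example, and Section VI concludes.

## II. Problem Setup

The state $x(t)\in\mathbb R^n$ obeys
$$dx=Ax\,dt+\Sigma_w\,dw,\qquad x(0)\sim\mathcal N(m_0,P_0),$$
where $w$ is a standard Wiener process in $\mathbb R^{n_w}$, $Q\triangleq\Sigma_w\Sigma_w^\top$, and $P_0\succ0$. Sensor $j\in\{1,\dots,M\}$ reports $H_jx$ plus independent $\mathcal N(0,R_j)$ noise, with $R_j\succ0$. We write $S_j\triangleq H_j^\top R_j^{-1}H_j$.

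A *schedule* is a deterministic, bounded, measurable map $\lambda:[0,T]\to\mathbb R_+^M$. Sensor $j$ reports at the points of a Poisson process of intensity $\lambda_j$. These processes are independent of each other, of the state, and of the noises. A random $P_0$, as allowed in [1], is handled by conditioning on it.

### A. Background: The Two Known Surrogates

Let $P^\lambda(t)$ be the CD-KF error covariance, and let $\bar P^\lambda(t)\triangleq\mathbb E P^\lambda(t)$. Consider the Riccati equation with information rate $\Omega(t)\succeq0$,
$$\dot P=AP+PA^\top+Q-P\Omega P,\qquad P(0)=P_0.\tag{1}$$
The information-form surrogate $P^\lambda_{\rm info}$ solves (1) with $\Omega=\sum_j\lambda_jS_j$. The covariance-form surrogate $P^\lambda_{\rm cov}$ solves it with $\Omega=\sum_j\lambda_jH_j^\top(R_j+H_jPH_j^\top)^{-1}H_j$. Theorem 2 of [1] states that
$$P^\lambda_{\rm info}(t)\preceq\bar P^\lambda(t)\preceq P^\lambda_{\rm cov}(t),\qquad t\in[0,T].\tag{2}$$

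For a schedule $\nu$, define
$$\kappa_\nu\triangleq\max_j\max_{s\in[0,T]}\big\|R_j^{-1/2}H_jP^\nu_{\rm cov}(s)H_j^\top R_j^{-1/2}\big\|,\qquad\kappa\triangleq\kappa_0.$$
Since $P^0_{\rm cov}$ is the prior covariance, $\kappa$ is the largest open-loop SNR of a single measurement.

### B. Bracketing Problem

A bracket $L^\lambda\preceq\bar P^\lambda\preceq U^\lambda$ has *rate width at most $c$* if $U^{c\lambda}\preceq L^\lambda$ for all schedules and times. In that case
$$\bar P^{c\lambda}\preceq L^\lambda\preceq\bar P^\lambda\preceq U^\lambda\preceq\bar P^{\lambda/c},$$
so each bound errs by no more than a change of all rates by the factor $c$. We seek computable brackets with $c$ close to one when $\kappa$ is large.

As in [1], the scheduling objective is $\mathbb EJ(P^\lambda)$, where
$$J(P)\triangleq\int_0^T\operatorname{tr}\big(W(t)P(t)\big)\,dt+\operatorname{tr}\big(W_TP(T)\big),$$
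with $W(t)\succeq0$ integrable and $W_T\succeq0$.

## III. Higher-Order Information Surrogates

We first write the CD-KF covariance through a single operator inverse, and then truncate that inverse by degree. Fix a schedule $\lambda$ and a time $t\in[0,T]$.

### A. Path-Space Information Operator

Let $\mathcal H\triangleq\mathbb R^n\oplus L^2([0,T];\mathbb R^{n_w})$, and define $\Phi_s:\mathcal H\to\mathbb R^n$ by
$$\Phi_s(a,f)\triangleq e^{As}P_0^{1/2}a+\int_0^se^{A(s-\sigma)}\Sigma_wf(\sigma)\,d\sigma.$$
Then $\Phi_s\Phi_{s'}^*=\operatorname{Cov}(x(s),x(s'))$.

An arrival is a point $z=(s,j)$ of $Z\triangleq[0,T]\times\{1,\dots,M\}$. The arrivals up to time $t$ form a Poisson counting measure $\eta$ with finite intensity $\mu(ds,j)\triangleq\mathbf 1_{s\le t}\lambda_j(s)\,ds$. Set $G_z\triangleq R_j^{-1/2}H_j\Phi_s$, padded with zero rows so that every $G_z$ maps into the same space $\mathbb R^p$. For a finite measure $\rho$ on $Z$, let
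$$K(\rho)\triangleq I+\int G_z^*G_z\,\rho(dz).$$
Gaussian conditioning and the Woodbury identity give
$$P^\lambda(t)=\Phi_tK(\eta)^{-1}\Phi_t^*.\tag{3}$$

The counterpart for a bounded information rate $\Omega$ is the two-filter formula [14]: for $s\le t$,
$$\Phi_s\Big(I+\int_0^t\Phi_\sigma^*\Omega(\sigma)\Phi_\sigma\,d\sigma\Big)^{-1}\Phi_s^*=\big(P(s)^{-1}+Y_b(s)\big)^{-1}.\tag{4}$$
Here $P$ solves (1), and
$$-\dot Y_b=Y_bA+A^\top Y_b-Y_bQY_b+\Omega,\qquad Y_b(t)=0.\tag{5}$$
In particular, $P^\lambda_{\rm info}(t)=\Phi_tK(\mu)^{-1}\Phi_t^*$, and the solution of (1) decreases when $\Omega$ increases.

It follows that $P^\lambda_{\rm cov}\preceq P^0_{\rm cov}$, so the information rate of $P^\lambda_{\rm cov}$ is at least $\sum_j\lambda_jS_j/(1+\kappa)$. Also, $K(\theta\mu)\preceq\theta K(\mu)$ for $\theta\ge1$. Hence
$$P^\lambda_{\rm cov}\preceq P_{\rm info}^{\lambda/(1+\kappa)},\qquad P^\lambda_{\rm info}\preceq\theta P^{\theta\lambda}_{\rm info}\quad(\theta\ge1).\tag{6}$$
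Thus both the rate width of (2) and the ratio of its two sides are at most $1+\kappa$.

### B. Surrogate of Order $k$

Let $\mathcal X_m$ consist of the symmetric functions $\xi_m\in L^2(\mu^m;\mathcal H)$, with $\mathcal X_0=\mathcal H$. Let $\mathcal V_m$ consist of the functions $u_m(z;\mathbf z)\in L^2(\mu^{m+1};\mathbb R^p)$ that are symmetric in $\mathbf z=(z_1,\dots,z_m)$. We call these functions *kernels* and use the norms
$$\|\xi_m\|^2\triangleq m!\int|\xi_m|^2\,d\mu^m,\qquad\|u_m\|^2\triangleq m!\int|u_m|^2\,d\mu^{m+1}.$$
Put $\mathcal X\triangleq\bigoplus_{m=0}^k\mathcal X_m$ and $\mathcal V\triangleq\bigoplus_{m=0}^k\mathcal V_m$. Define the bounded operator $B:\mathcal X\to\mathcal V$ by
$$(B\xi)_m(z;\mathbf z)\triangleq G_z\big[\xi_m(\mathbf z)+(m+1)\xi_{m+1}(z,\mathbf z)\big],\qquad\xi_{k+1}\triangleq0.\tag{7}$$
Its adjoint is $(B^*u)_m=\Gamma_0u_m+\Gamma_+u_{m-1}$, where $u_{-1}=0$ and
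$$\Gamma_0u_m\triangleq\int G_z^*u_m(z;\cdot)\,\mu(dz),\qquad\Gamma_+u_m\triangleq\operatorname{Sym}\big[G_z^*u_m(z;\mathbf z)\big].$$
The operator $\operatorname{Sym}$ averages over the permutations of all $m+1$ arguments.

For $v\in\mathbb R^n$, let $b\triangleq\Phi_t^*v$ and $\mathbf b\triangleq(b,0,\dots,0)\in\mathcal X$. The *surrogate of order $k$* is the symmetric matrix defined by
$$v^\top L_k^\lambda(t)v\triangleq\langle\mathbf b,(I+B^*B)^{-1}\mathbf b\rangle.$$
Completing squares gives two equivalent forms:
$$v^\top L_k^\lambda(t)v=\max_{\xi\in\mathcal X}\ \big\{2\langle b,\xi_0\rangle-\|\xi\|^2-\|B\xi\|^2\big\},\tag{8}$$
$$v^\top L_k^\lambda(t)v=\min_{u\in\mathcal V}\ \big\{\|\mathbf b-B^*u\|^2+\|u\|^2\big\}.\tag{9}$$

For $k=0$ we have $I+B^*B=K(\mu)$, so $L_0^\lambda=P^\lambda_{\rm info}$. By (8), $L_k^{\theta\lambda}$ is nondecreasing in $k$ and nonincreasing in $\theta>0$.

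Bounded kernels are dense, so both optima can be approached with them. For fixed bounded kernels, both objectives are continuous in $t$. Hence $v^\top L_k^\lambda(t)v$ is both lower and upper semicontinuous in $t$, and $J(L_k^\lambda)$ is well defined.

## IV. Theoretical Analysis

The two forms of the surrogate play complementary roles. Form (8) supplies a test vector for the filter under the schedule $\lambda$. Form (9) supplies an estimator for the filter under a faster schedule.

### A. Comparisons Across Schedules

For a finite counting measure $\eta$, let $\eta^{(l)}$ count its ordered $l$-tuples of distinct points. For bounded $f$ on $Z^m$ and a finite measure $\rho$, the multiple Wiener–Itô integral is
$$I_m^\rho(f;\eta)\triangleq\sum_{F\subseteq\{1,\dots,m\}}(-1)^{m-|F|}\iint f(\mathbf z)\,\eta^{(|F|)}(d\mathbf z_F)\,\rho^{m-|F|}(d\mathbf z_{F^c}),\tag{10}$$
with $I_0^\rho(f;\eta)=f$.

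**Lemma 1 (Exact Second Moments).** *Let $\xi\in\mathcal X$ and $u\in\mathcal V$ be bounded.*

*(i) Let $\eta$ be Poisson with intensity $\mu$, and let $X\triangleq\sum_{m=0}^kI_m^\mu(\xi_m;\eta)$. Then*
$$\mathbb EX=\xi_0,\qquad\mathbb E\langle X,K(\eta)X\rangle=\|\xi\|^2+\|B\xi\|^2.$$

*(ii) Let $\eta$ be Poisson with intensity $c\mu$, where $c>0$. For the points $z$ of $\eta$, define*
$$V(z)\triangleq\sum_{m=0}^kc^{-(m+1)}I_m^{c\mu}\big(u_m(z;\cdot);\eta-\delta_z\big),\qquad\Delta\triangleq b-\int G_z^*V(z)\,\eta(dz).$$
*Put $r_m\triangleq(\mathbf b-B^*u)_m$ for $m\le k$, and $r_{k+1}\triangleq-\Gamma_+u_k$. Then, for every deterministic bounded operator $D\succeq0$ on $\mathcal H$,*
$$\mathbb E\int|V|^2d\eta=\sum_{m=0}^kc^{-(m+1)}\|u_m\|^2,\qquad\mathbb E\langle\Delta,D\Delta\rangle=\sum_{m=0}^{k+1}c^{-m}\|D^{1/2}r_m\|^2.$$

The proof is in the Appendix. The only term in (ii) with no counterpart in (9) is $r_{k+1}$, and it carries the factor $c^{-(k+1)}$. The next theorem shows that a small increase of the rates pays for it.

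**Theorem 1 (Cross-Rate Comparison).** *Let $\lambda$ and $\nu$ be schedules, let $k\ge0$, and let $c\ge(1+(k+1)\kappa_\nu)^{1/(k+1)}$. Then, for all $t\in[0,T]$,*
$$\bar P^{c\lambda+\nu}(t)\preceq L_k^\lambda(t)\preceq\bar P^\lambda(t).$$

*Proof.* Both parts use the identity
$$\langle b,K^{-1}b\rangle=\max_{X\in\mathcal H}\big\{2\langle b,X\rangle-\langle X,KX\rangle\big\},\tag{11}$$
which holds for every bounded operator $K\succeq I$.

*(i) Lower bound at the same rates.* Take a bounded $\xi$, and insert the vector $X$ of Lemma 1(i) into (11) with $K=K(\eta)$. Taking expectations and using (3),
$$v^\top\bar P^\lambda(t)v\ge2\langle b,\xi_0\rangle-\|\xi\|^2-\|B\xi\|^2.$$
By (8), the supremum of the right side is $v^\top L_k^\lambda(t)v$.

*(ii) Upper bound at the increased rates.* Let $\eta$ and $\eta'$ be independent arrival processes on $[0,t]$ for the schedules $c\lambda$ and $\nu$. Their sum is the arrival process for $c\lambda+\nu$. Take a bounded $u$, and define $V$ and $\Delta$ from $\eta$ as in Lemma 1(ii). For every $X\in\mathcal H$,
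$$\begin{aligned}2\langle b,X\rangle-\langle X,K(\eta+\eta')X\rangle&=2\langle\Delta,X\rangle-\langle X,K(\eta')X\rangle+\int\big(2V(z)^\top G_zX-|G_zX|^2\big)\,\eta(dz)\\&\le\langle\Delta,K(\eta')^{-1}\Delta\rangle+\int|V|^2d\eta.\end{aligned}$$
Maximize over $X$ and take expectations. Since $\Delta$ is independent of $\eta'$, Lemma 1(ii) applies with $D\triangleq\mathbb EK(\eta')^{-1}\preceq I$ and gives
$$v^\top\bar P^{c\lambda+\nu}(t)v\le\sum_{m=0}^k\big(c^{-m}\|r_m\|^2+c^{-(m+1)}\|u_m\|^2\big)+c^{-(k+1)}\|D^{1/2}r_{k+1}\|^2.\tag{12}$$

It remains to bound the last term. For $s\le t$, discarding the points of $\eta'$ after time $s$ decreases $K(\eta')$. By (3) and (2), therefore,
$$\Phi_sD\Phi_s^*\preceq\bar P^\nu(s)\preceq P^\nu_{\rm cov}(s).$$
Hence $\|D^{1/2}G_z^*\|^2=\|G_zDG_z^*\|\le\kappa_\nu$ for $\mu$-almost every $z$. Symmetrization is a contraction in $L^2$, so
$$\|D^{1/2}r_{k+1}\|^2\le(k+1)!\,\kappa_\nu\int|u_k|^2d\mu^{k+1}=(k+1)\kappa_\nu\|u_k\|^2.$$
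After this substitution, the coefficient of $\|u_k\|^2$ in (12) is $c^{-(k+1)}(1+(k+1)\kappa_\nu)\le1$. All other coefficients are at most one because $c\ge1$. Thus (12) is at most $\|\mathbf b-B^*u\|^2+\|u\|^2$. Taking the infimum over $u$ and using (9) completes the proof. ∎

### B. Rate-Tight Bracket and Cost Bounds

Theorem 1 lets a single surrogate provide both sides of a bracket. Define
$$c_k\triangleq\big(1+(k+1)\kappa\big)^{1/(k+1)},\qquad U_k^\lambda\triangleq L_k^{\lambda/c_k}.$$

**Theorem 2 (Rate-Tight Deterministic Bracket).** *For every schedule $\lambda$, every $k\ge0$, and all times in $[0,T]$,*
$$P^\lambda_{\rm info}=L_0^\lambda\preceq L_1^\lambda\preceq\cdots\preceq L_k^\lambda\preceq\bar P^\lambda\preceq U_k^\lambda.\tag{13}$$
*The bracket $(L_k,U_k)$ has rate width at most $c_k$. In particular,*
$$\bar P^{c_k\lambda}\preceq L_k^\lambda,\qquad U_k^\lambda\preceq\bar P^{\lambda/c_k}.\tag{14}$$
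*Both sides converge to $\bar P^\lambda(t)$ as $k\to\infty$. For $\varepsilon\in(0,1]$, we have $c_k\le1+\varepsilon$ whenever*
$$k+1\ge\frac3\varepsilon\log\frac{2(1+\kappa)}\varepsilon.\tag{15}$$

*Proof.* Apply Theorem 1 with $\nu=0$ to the schedules $\lambda$ and $\lambda/c_k$. Together with monotonicity in $k$, this gives (13) and (14). The rate width is at most $c_k$ because $U_k^{c_k\lambda}=L_k^\lambda$.

Given the number of arrivals up to time $t$, the law of $P^{\theta\lambda}(t)$ does not depend on $\theta>0$. Thus $\bar P^{\theta\lambda}(t)$ is a Poisson mixture of fixed, uniformly bounded matrices, and it is continuous in $\theta$. Since $c_k\to1$, convergence follows from (13) and (14).

Finally, put $q=k+1$ and $a=\log(1+\varepsilon)\ge\varepsilon\log2$. The inequality $\log q\le aq/2+\log(2/(ea))$ gives
$$\log(1+q\kappa)\le\log(1+\kappa)+\log q\le\frac{aq}2+\log\frac{2(1+\kappa)}\varepsilon.$$
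Under (15), the right side is at most $aq$, because $2/\log2<3$. ∎

The factor $c_k$ depends on the system and the horizon only through $\kappa$. If $A$ is Hurwitz, $\kappa$ is bounded uniformly in $T$, but for unstable $A$ it can grow exponentially. In that case one can take $\nu=\vartheta\lambda$ with $\vartheta\in(0,1)$ in Theorem 1, which gives
$$L_k^\lambda\preceq\bar P^\lambda\preceq L_k^{(1-\vartheta)\lambda/c},\qquad c=\big(1+(k+1)\kappa_{\vartheta\lambda}\big)^{1/(k+1)}.$$
This factor is uniform in $T$ whenever $P^{\vartheta\lambda}_{\rm cov}$ stays bounded.

At a fixed low order, $U_k^\lambda$ need not lie below $P^\lambda_{\rm cov}$. For the scalar objective we keep the better of the two. The bracket also yields a guarantee against the optimum of the stochastic scheduling problem.

**Corollary 1 (Cost Bounds and Scheduling).** *For every schedule $\lambda$,*
$$J(P^\lambda_{\rm info})\le J(L_k^\lambda)\le\mathbb EJ(P^\lambda)\le\min\{J(U_k^\lambda),J(P^\lambda_{\rm cov})\}.$$
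*If $\hat\lambda$ minimizes $J(L_k^\lambda)$ over a set $\mathcal U$ of schedules up to an additive error $\gamma$, then*
$$\mathbb EJ(P^{c_k\hat\lambda})\le\inf_{\lambda\in\mathcal U}\mathbb EJ(P^\lambda)+\gamma.$$

*Proof.* The functional $J$ is linear and monotone, so the first claim follows from (2) and (13). For any $\lambda\in\mathcal U$, (14) and (13) give
$$\mathbb EJ(P^{c_k\hat\lambda})\le J(L_k^{\hat\lambda})\le J(L_k^\lambda)+\gamma\le\mathbb EJ(P^\lambda)+\gamma.\qquad∎$$

The schedule $c_k\hat\lambda$ uses $c_k$ times the resources of $\hat\lambda$. We make no claim about the complexity of finding $\hat\lambda$.

A small rate width also forces the two cost bounds to be close in value at most operating points.

**Corollary 2 (Gap at a Typical Rate Level).** *If $J$ is not identically zero, then for every schedule $\lambda$,*
$$\int_0^1\log\frac{J(U_k^{e^y\lambda})}{J(L_k^{e^y\lambda})}\,dy\le\frac{\big(1+\log(1+\kappa)\big)\log\big(1+(k+1)\kappa\big)}{k+1}.$$

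*Proof.* Let $f(y)=\log J(L_k^{e^y\lambda})$ and $a=\log c_k$. The left side equals
$$\int_0^1[f(y-a)-f(y)]\,dy=\int_{-a}^0[f(y)-f(y+1)]\,dy.$$
For any schedule $\lambda'$, (13), (2) and (6) give
$$L_k^{\lambda'}\preceq P_{\rm info}^{\lambda'/(1+\kappa)}\preceq e(1+\kappa)P_{\rm info}^{e\lambda'}\preceq e(1+\kappa)L_k^{e\lambda'}.$$
Hence $f(y)-f(y+1)\le1+\log(1+\kappa)$, and the claim follows. ∎

The integrand is nonnegative, so Markov's inequality applies. For any fixed $\delta>0$ and large $\kappa$, an order $O(\log^2\kappa)$ gives a ratio of at most $1+\delta$ for all $y\in[0,1]$ outside a set of measure $\delta$.

The bracket also needs less than the full Poisson law.

**Corollary 3 (Limited Independence).** *Suppose the arrivals up to time $t$ form a point process $\eta$, independent of the state and the noises, with $\mathbb E\eta^{(l)}=\mu^l$ for $l\le2k+2$. Then its filter covariance satisfies $L_k^\lambda(t)\preceq\mathbb EP(t)\preceq U_k^\lambda(t)$.*

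*Proof.* Expand the products in Lemma 1 and group coinciding points. Each averaged quantity becomes a finite sum of integrals of bounded functions against $\eta^{(l)}$, with $l\le2k+2$. Its expectation therefore equals the Poisson one. The proof of Theorem 1 with $\nu=0$ now applies unchanged, using part (i) for $\lambda$ and part (ii) for $\lambda/c_k$. ∎

### C. Limits of Improvement

We call a system *static* if $A=0$, $Q=0$, $P_0=I$ and $T=1$. The next lemma, proved in the Appendix, provides nearly extremal static systems.

**Lemma 2 (Nearly Orthogonal Sensors).** *Let $k\ge0$, $\kappa>0$ and $\beta>1$. There are a static system with unit row vectors $H_j$ and $R_j=1/\kappa$, and a constant schedule $\lambda^\circ$ with $\sum_j\lambda_j^\circ H_j^\top H_j=I$, such that for all $\alpha>0$,*
$$L_k^{\alpha\lambda^\circ}(1)\preceq\frac\beta\kappa\sum_{m=1}^{k+1}\alpha^{-m}\,I,\qquad\frac1n\operatorname{tr}\bar P^{\alpha\lambda^\circ}(1)\ge1-\alpha.$$

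**Theorem 3 (Optimal Exponent).** *Fix $k\ge0$ and $\kappa>0$. Suppose that $c\ge1$ satisfies $\bar P^{c\lambda}\preceq L_k^\lambda$ for all schedules and all systems with SNR $\kappa$. Then*
$$c^{k+1}\ge\frac\kappa{e(k+1)(k+2)}.$$
*If $k=0$, then $c\ge1+\kappa$.*

*Proof.* Take traces in Lemma 2 and let $\beta\downarrow1$. For $0<\alpha\le1$, this gives
$$1-c\alpha\le\frac{k+1}{\kappa\alpha^{k+1}}.$$
Choose $\alpha=(k+1)/((k+2)c)$. The first claim follows because $(1+1/(k+1))^{k+1}\le e$.

For $k=0$, take a scalar static system with one sensor, $S_1=\kappa$, and a constant rate $\lambda\downarrow0$. Then
$$L_0^\lambda(1)=1-\kappa\lambda+O(\lambda^2),\qquad\bar P^{c\lambda}(1)=1-\frac{c\kappa}{1+\kappa}\lambda+O(\lambda^2),$$
which forces $c\ge1+\kappa$. ∎

With (6), this shows that the worst-case rate width of (2) is exactly $1+\kappa$. For fixed $\varepsilon$ and $\kappa\to\infty$, Theorems 2 and 3 also identify the least order of these surrogates that guarantees rate width $1+\varepsilon$. It is $(1+o(1))\log\kappa/\log(1+\varepsilon)$.

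One might instead try to lower the worst-case ratio $1+\kappa$ between the two sides of (2). The following result, proved in the Appendix, shows that its exponent cannot be lowered in polynomial time unless $\mathrm P=\mathrm{NP}$. The instances have exponentially large $\kappa$.

**Proposition 1 (Hardness of a Smaller Ratio).** *Fix $\varepsilon\in(0,1)$. For static systems and constant schedules with rational data in binary, it is NP-hard to compute a number $\ell$ with*
$$\ell\le\bar P^\lambda_{11}(1)\le(1+\kappa)^{1-\varepsilon}\ell.$$

## V. Computation and Example

### A. Evaluating the Surrogates

Order one has a closed form in terms of three $n\times n$ Riccati equations.

**Proposition 2 (First-Order Surrogate).** *Fix $t$, let $Y_b$ solve (5) with $\Omega=\sum_j\lambda_jS_j$, and put $\Pi(s)\triangleq(P^\lambda_{\rm info}(s)^{-1}+Y_b(s))^{-1}$. Then $L_1^\lambda(t)$ is the value at time $t$ of the solution of (1) with information rate*
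$$\Omega_1(s)=\sum_j\lambda_j(s)H_j^\top\big(R_j+H_j\Pi(s)H_j^\top\big)^{-1}H_j.$$

*Proof.* For $k=1$,
$$\|\xi\|^2+\|B\xi\|^2=|\xi_0|^2+\int\Big(\langle\xi_1(z),K(\mu)\xi_1(z)\rangle+|G_z\xi_0+G_z\xi_1(z)|^2\Big)\mu(dz).$$
The minimum of the integrand over $\xi_1(z)$ is
$$(G_z\xi_0)^\top\big(I+G_zK(\mu)^{-1}G_z^*\big)^{-1}G_z\xi_0.$$
By (4), $\Phi_sK(\mu)^{-1}\Phi_s^*=\Pi(s)$. The remaining quadratic form in $\xi_0$ is therefore that of $I+\int_0^t\Phi_s^*\Omega_1(s)\Phi_s\,ds$. Maximizing (8) over $\xi_0$ and applying (4) at $s=t$ proves the claim. ∎

Adding a posterior variance to the measurement noise resembles the learning-curve approximations of [8]. Here it gives a proved bound.

For higher orders, divide $[0,t]$ into $N$ cells of length $h$. Let $\hat L_k^\lambda(t)$ be the surrogate obtained by replacing $s$ in $G_{(s,j)}$ with the right endpoint of its cell. Write $\bar p\triangleq\max_{s\le t}\|P^0_{\rm cov}(s)\|$.

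**Proposition 3 (Finite Reduction).** *The matrix $\hat L_k^\lambda(t)$ is determined by a positive definite linear system with at most $nN\binom{MN+k}k$ unknowns. It satisfies*
$$(1+\delta)^{-2}\hat L_k^\lambda(t)\preceq L_k^\lambda(t)\preceq(1+\delta)^2\hat L_k^\lambda(t),$$
*where*
$$\delta\triangleq\omega\big(\sqrt{\mu(Z)}+\sqrt k\big),\qquad\omega\triangleq\max_j\|S_j\|^{1/2}\big(h\|A\|\sqrt{\bar p}+\sqrt{h\|Q\|}\big).$$

*Proof.* Let $\hat G$ and $\hat B$ denote the modified operators. Averaging every argument of a kernel over its time cell, with respect to $\mu$, commutes with $\hat B$, fixes $\xi_0$, and contracts norms. Projecting the kernel values onto the span of the ranges of $\Phi_h^*,\dots,\Phi_{Nh}^*$ preserves $\hat B\xi$ and $\langle b,\xi_0\rangle$, and contracts $\|\xi\|$. Hence (8) can be restricted to symmetric kernels on at most $MN$ sensor–cell pairs of positive mass, with values in a space of dimension at most $nN$. This gives the count.

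Integrating the state equation over one cell gives $\|G_z-\hat G_z\|\le\omega$. The two terms in (7) then contribute at most $\omega\sqrt{\mu(Z)}$ and $\omega\sqrt k$ to $\|B-\hat B\|$. Thus the norms $(\|\xi\|^2+\|B\xi\|^2)^{1/2}$ and $(\|\xi\|^2+\|\hat B\xi\|^2)^{1/2}$ are within a factor $1+\delta$ of each other. Inverting the corresponding operators proves the bounds. ∎

Suppose the plant and schedule are fixed and all $R_j$ are scaled toward zero by a common factor. For fixed $\varepsilon$ and $\delta$, the least order satisfying (15) then needs $\exp(O(\log^2\kappa))$ unknowns.

For static systems, $N=1$ is exact. For each fixed $k$, with $c_k$ rounded up to a rational number, rate width $O((1+\kappa)^{1/(k+1)})$ is therefore attainable in polynomial time on the class of Proposition 1.

### B. An Analytic Example

For $\kappa=10^4$, Theorem 2 guarantees the following rate widths, rounded up.

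| Bracket | [1] | $k=1$ | $k=2$ | $k=3$ | $k=7$ | $k=17$ |
|---|---|---|---|---|---|---|
| Rate width | 10001 | 142 | 31.1 | 14.2 | 4.11 | 1.96 |

Each side of (2) can also improve in value by a factor of order $\kappa$. Let $\kappa\ge1$, choose $k$ with $c_k\le2$, and take the high-dimensional system of Lemma 2 with $\beta=2$. Under the schedule $\alpha\lambda^\circ$, we have $P_{\rm info}(1)=(1+\alpha\kappa)^{-1}I$. Also $P_{\rm cov}=pI$ with $\dot p=-\alpha p^2/(p+1/\kappa)\ge-\alpha p$, so $P_{\rm cov}(1)\succeq e^{-\alpha}I$.

*Upper side.* For $\alpha=4$, Lemma 2 gives $U_k(1)\preceq(2/\kappa)I$, whereas $P_{\rm cov}(1)\succeq e^{-4}I$. The two sides of the new bracket are within a factor $10$.

*Lower side.* For $\alpha=1/4$, Theorem 1 with $c=2$ and Lemma 2 give $\operatorname{tr}L_k(1)\ge n/2$, whereas $\operatorname{tr}P_{\rm info}(1)\le4n/\kappa$. Since $U_k(1)\preceq I$, the traces of the new bounds are within a factor $2$.

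## VI. Conclusion

We extended the information-form surrogate to every order $k$ and showed that it bounds the mean CD-KF covariance from both sides when evaluated at two proportional schedules. The resulting rate width is at most $(1+(k+1)\kappa)^{1/(k+1)}$, against $1+\kappa$ for the bracket of [1], and the exponent is optimal for these surrogates. It remains open whether a constant rate width can be reached deterministically in time polynomial in the problem size and $\kappa$.

## Appendix

*Proof of Lemma 1.* We use two standard facts for a Poisson process $\eta$ with finite intensity $\rho$ [12, Chs. 4 and 12]. The Mecke equation states that, for measurable $\varphi\ge0$,
$$\mathbb E\int\varphi(z,\eta-\delta_z)\,\eta(dz)=\int\mathbb E\varphi(z,\eta)\,\rho(dz).$$
The orthogonality relation states that, for bounded symmetric $f$ and $g$,
$$\mathbb E\langle I_m^\rho(f;\eta),I_l^\rho(g;\eta)\rangle=\mathbf 1_{m=l}\,m!\int\langle f,g\rangle\,d\rho^m.\tag{16}$$
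The Hilbert-valued case follows coordinatewise from the scalar one.

The integral (10) is unchanged by symmetrizing $f$, and it obeys two pathwise identities:
$$I_m^\rho(f;\eta+\delta_z)=I_m^\rho(f;\eta)+mI_{m-1}^\rho(f(z,\cdot);\eta)\qquad(f\text{ symmetric}),\tag{17}$$
$$\int I_m^\rho(f(z;\cdot);\eta-\delta_z)\,\eta(dz)=I_{m+1}^\rho(f;\eta)+I_m^\rho\Big(\int f(z;\cdot)\,\rho(dz);\eta\Big).\tag{18}$$
For (17), a tuple of distinct points contains the added point at most once, in one of $m$ positions. For (18), split the sum defining $I_{m+1}^\rho$ according to whether $F$ contains the first coordinate.

*(i)* By (16), $\mathbb EX=\xi_0$ and $\mathbb E|X|^2=\|\xi\|^2$. By (17),
$$G_zX(\eta+\delta_z)=\sum_{m=0}^kI_m^\mu\big((B\xi)_m(z;\cdot);\eta\big).$$
The Mecke equation and (16) then give $\mathbb E\int|G_zX|^2\eta(dz)=\|B\xi\|^2$.

*(ii)* The Mecke equation and (16), with $\rho=c\mu$, give
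$$\mathbb E\int|V|^2d\eta=\sum_{m=0}^kc^{-2(m+1)}c^{m+1}\|u_m\|^2.$$
Applying (18) to $f=G_z^*u_m$ gives
$$\int G_z^*V(z)\,\eta(dz)=\sum_{m=0}^kc^{-(m+1)}\Big[I_{m+1}^{c\mu}(\Gamma_+u_m;\eta)+c\,I_m^{c\mu}(\Gamma_0u_m;\eta)\Big].$$
Hence $\Delta=\sum_{m=0}^{k+1}c^{-m}I_m^{c\mu}(r_m;\eta)$. Applying (16) to $D^{1/2}\Delta$ proves the last identity. ∎

*Proof of Lemma 2.* Fix integers $d\ge2$ and $q\ge1$. Rotate the standard basis of $\mathbb R^2$ through the angles $\pi i/(2d)$ for $0\le i<d$, and take the $q$-fold tensor power of each basis. This gives $d$ orthonormal bases of $\mathbb R^n$, where $n=2^q$. Their $dn$ vectors $\zeta_j$ satisfy
$$|\zeta_i^\top\zeta_j|\le\gamma\triangleq\cos^q\big(\pi/(2d)\big),\qquad i\ne j.$$
Choose $d$ and then $q$ so large that $(1+k(\gamma+1/d))^k\le\beta$. Set $H_j=\zeta_j^\top$ and $\lambda_j^\circ=1/d$, and write $\lambda=\alpha\lambda^\circ$. We may identify $\mathcal H$ with $\mathbb R^n$.

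The mean number of arrivals is $\alpha n$. After $l$ arrivals, $P(1)$ has the eigenvalue one with multiplicity at least $n-l$. This proves the trace bound.

For a unit vector $v$, define recursively
$$y_0=v,\qquad u_m(z;\mathbf z)=\frac{G_zy_m(\mathbf z)}{\alpha\kappa},\qquad y_{m+1}=-\Gamma_+u_m.$$
These kernels depend only on sensor labels. Since $\int G_z^*G_z\,\mu(dz)=\alpha\kappa I$, we have $\Gamma_0u_m=y_m$. Thus $B^*u=\mathbf b$ and $\|u_m\|^2=\|y_m\|^2/(\alpha\kappa)$.

Let $f(z,\mathbf z)=\zeta_z\zeta_z^\top y_m(\mathbf z)$, and let $f'$ be $f$ with its first two arguments exchanged. Since $y_{m+1}=-\alpha^{-1}\operatorname{Sym}f$,
$$\|y_{m+1}\|^2=\alpha^{-2}\,m!\Big(\int|f|^2d\mu^{m+1}+m\int\langle f,f'\rangle\,d\mu^{m+1}\Big),$$
where the second term is absent for $m=0$. For the first term, $m!\int|f|^2d\mu^{m+1}=\alpha\|y_m\|^2$. For the second, fix the last $m-1$ arguments of $y_m$ and denote its values by $y(j)$. Then
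$$\sum_{i,j}\lambda_i\lambda_j(\zeta_i^\top\zeta_j)(\zeta_i^\top y(j))(\zeta_j^\top y(i))\le\alpha\Big(\gamma+\frac1d\Big)\sum_j\lambda_j|y(j)|^2.$$
Here we used Cauchy–Schwarz for the terms with $i\ne j$, and $\lambda_j=\alpha/d$ for those with $i=j$. It follows that
$$\|y_{m+1}\|^2\le\alpha^{-1}\big(1+m(\gamma+1/d)\big)\|y_m\|^2.$$
Hence $\|y_m\|^2\le\beta\alpha^{-m}$ for $m\le k$. Inserting $u$ into (9) proves the bound on $L_k$. ∎

*Proof of Proposition 1.* For every constant integer $g$, it is NP-hard to distinguish set-cover instances with a cover of size at most $d$ from those whose covers all have size greater than $gd$ [15]. We encode covers by linear equations, in the manner of [16]. Fix $g\ge6/\varepsilon$. We may assume that no set is empty and that every element lies in some set. Let $N\ge2$ be the number of element–set incidences, with $1\le d\le N$.

Create one sensor per set and a target coordinate $x_1$. For an element $a$ lying in the sets $j_1,\dots,j_q$, add state coordinates $x_{a,1},\dots,x_{a,q-1}$, and put $x_{a,0}=x_1$ and $x_{a,q}=0$. Give sensor $j_i$ a row that measures $x_{a,i-1}-x_{a,i}$. The state dimension is at most $N$.

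Let $\tau=Nd$. Set every rate to $N$ and every $R_j$ to $I/\sigma$, where $\sigma$ is a power of two in $[e^{g\tau},4e^{g\tau}]$. The data have polynomial length. Since $\|H_j\|^2\le2N$, we have $1+\kappa\le9Ne^{g\tau}\le e^{(g+2)\tau}$.

Call a sensor *silent* if it has no arrival. If the silent sensors miss an element $a$, then all rows belonging to $a$ are measured. These rows sum to $x_1$, so $P_{11}(1)\le N/\sigma$.

If the silent sensors form a cover, choose a silent $j_i$ for each $a$, and set $x_{a,l}=1$ for $l<i$ and $x_{a,l}=0$ otherwise. The resulting zero–one vector has $x_1=1$ and is annihilated by every non-silent sensor. It is therefore an eigenvector of $P(1)$ with eigenvalue one, which gives $P_{11}(1)\ge1/N$.

Suppose there is a cover of size at most $d$. It is silent with probability at least $e^{-\tau}$, so $\bar P_{11}(1)\ge e^{-\tau}/N\ge e^{-2\tau}$. Hence
$$\ell\ge e^{-2\tau-(1-\varepsilon)(g+2)\tau}\ge e^{-(g-2)\tau}.$$
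Suppose instead that all covers have size greater than $gd$. A union bound over covers, with $P_{11}(1)\le1$, gives
$$\ell\le\bar P_{11}(1)\le(2^N+N)e^{-g\tau}\le e^{-(g-1)\tau}.$$
The number $\ell$ therefore separates the two cases. ∎
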